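# The Price of Separate Samplers in Real-Time Monitoring of Correlated Markovian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n\ge2$ samplers that each observe one feature of a finite-state Markov source and share a wireless channel with a common single-user success probability. Each receiver holds its last update, and the system is in error whenever some receiver is wrong. We ask how much is lost because the samplers decide separately. A policy with sampling budget $\beta\eta$, $\beta>1$, is compared with the best centralized scheduler with budget $\eta$. Its loss is the worst-case ratio of the two errors, up to a source-independent additive term proportional to $\eta$. The optimized error-aware policy loses exactly $1+n(\beta+1)/(\beta-1)$, which exceeds $n+1$ for every $\beta$. If each sampler hears only its own feedback and the channel is free of interference, the best possible loss lies between $n/(\beta-1)+1/2$ and $n/(\beta-1)+2$. The upper bound is achieved, also under interference, by adding a local filter to the error-aware policy. The factor becomes independent of $n$ if the samplers share randomness and overhear one feedback bit per slot. It is also independent of $n$ for the error-aware policy when the processes are independent.

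## I. INTRODUCTION

Monitoring systems in industrial control, transportation and environmental sensing often describe one phenomenon through several features, each measured by a different device. An action may be correct only when all the features are known correctly, while energy limits allow only a few updates. The value of one sampler's update then depends on the other features. Correcting one receiver achieves nothing in a slot in which another remains wrong, and the sampler cannot see whether this is the case.

Salimnejad, Kountouris and Pappas [1] introduced such a model with two samplers. They proposed the *error-aware* (EA) policy, in which a sampler whose receiver is out of date transmits with a fixed probability. For a three-state source, they found that EA outperforms three other policies, most visibly under strong correlation. That comparison leaves open how far EA is from the optimum, and whether the gap is due to the policy or to the limited view of each sampler.

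In this paper, we answer both questions in the worst case over sources. The difficulty comes from two events that look alike to a sampler. A lasting change of its own feature should be reported at once. A brief disturbance of all the features should be ignored, since following it costs $2n$ updates. We quantify the loss that this ambiguity causes and show what removes it.

### A. Related Work

Closed-form analyses of randomized sampling for Markov sources appear in [1], [2]. For two independent binary sources on a multi-packet reception channel, [3] compares independent and coordinated randomization among policies that ignore the source values. Centralized scheduling is formulated as a constrained Markov decision process in [4], and as a belief-state problem for a joint Markov source in [5]. For correlated Wiener processes, [6] proves that age-based scheduling is within a constant factor of the best centralized schedule that is oblivious to the instantaneous error. Broadcast feedback is compared with a no-feedback architecture, under squared error, in [7]. These works do not bound the gap between local state-dependent policies and a fully informed scheduler over all sources. Online tracking [8], [9] has worst-case guarantees, but it minimizes communication subject to an accuracy requirement in every slot.

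Several of our tools come from online algorithms. With one sampler and a perfect channel, EA is essentially Westbrook's coin-flip algorithm for page migration [10], and Lemma 1 extends his potential argument. Our filter is a form of the counter algorithms of [11], [12]. Our lower bounds use a rent-or-buy dilemma as in [13], our polling rule moves with probability roughly inverse to distance as in [14], and comparison with a smaller budget goes back to [15]. In the migration algorithms, a single decision maker sees each request in full. To our knowledge, the effect of splitting that view among samplers under a joint error criterion has not been determined before.

### B. Summary of Contributions

All factors below are understood up to an additive term $K\eta$, where $K$ may depend on $n$, $\beta$ and the channel, but not on the source.

1. We determine the exact loss of EA, with its probabilities optimized for the source, on every channel in the model (Theorem 1).
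2. We determine the loss of the best policy with private feedback to within $3/2$ on interference-free channels, and its order in $n$ on all other channels (Theorem 2). The achieving policy is EA with a local filter.
3. We show that one overheard bit per slot, with common randomness, makes the factor independent of $n$ (Theorem 3).
4. We show that the factor of EA is independent of $n$ for independent processes (Theorem 4). Its linear growth is therefore caused by correlation.

Section II gives the model and the policies, and Section III bounds their performance. Section IV defines the loss and states the theorems. Section V evaluates them, and Section VI concludes. All proofs are in the Appendix.

## II. SYSTEM MODEL

A *source* is a stationary finite-state Markov chain $Z(t)$ with features $X_m(t)=f_m(Z(t))$, $m=1,\dots,n$. We write $X=(X_1,\dots,X_n)$ and call the source *jointly Markov* if $X$ is itself a Markov chain.

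In slot $t$, sampler $m$ observes $X_m(t)$ and decides whether to transmit this value, $\alpha_m(t)\in\{0,1\}$. If the packet is delivered, then $\hat X_m(t)=X_m(t)$. Otherwise $\hat X_m(t)=\hat X_m(t-1)$. Each transmission is followed by an instantaneous, error-free ACK or NACK, so sampler $m$ knows $\hat X_m$. A packet updates only its own receiver. We do not adopt the convention, specific to the three-state source of [1], that one update can synchronize both receivers.

The channel is memoryless and independent of the source. If the set of active transmitters is $\mathcal A$, packet $m\in\mathcal A$ is delivered with probability $p_{m/\mathcal A}$. We assume
$$p_{m/\mathcal A}\le p_{m/\{m\}}=p\in(0,1].$$
This includes collision and multi-packet reception channels. The channel is *interference-free* if packets are always delivered independently with probability $p$.

We distinguish three information structures.

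- **Centralized:** one scheduler observes all the features and all the feedback.
- **Private feedback:** sampler $m$ observes $X_m$ and the feedback for its own packets.
- **Public feedback:** each sampler also learns, after every slot, whether any ACK or NACK was issued.

Policies are causal. They may depend on the source law and the budget, and may use memory, a common clock and common randomness.

We analyze three policies. In each, sampler $m$ keeps a *target* $G_m(t)$. It is *pending* if
$$X_m(t)=G_m(t)\ne\hat X_m(t-1).$$
A pending sampler transmits with probability $q$, independently of the others, and the remaining samplers are idle.

1. **Error-aware (EA)** [1]. The target is $G_m(t)=X_m(t)$. Sampler $m$ may use its own probability $q_m\in[0,1]$.
2. **Filtered error-aware (FEA).** Each sampler stores $L$ cells, each containing a symbol. At the start of every slot, it overwrites with $X_m(t)$ the first cell whose content differs from $X_m(t)$, if there is one. Its target is the content of cell $U_m$, where $U_m$ is drawn once, uniformly from $\{1,\dots,L\}$. FEA needs only private feedback and private randomness.
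3. **Polled error-aware (PEA).** Fix $a>0$ and an integer $H\ge n+1$. Polls occur in slots $\tau_k=\tau_0+kH$, where the common offset $\tau_0$ is uniform on $\{0,\dots,H-1\}$. Poll $k$ uses an independent common variable $\theta_k\in[0,1]$ with $\mathbb P[\theta_k>y]=(1-y)^a$.
   - Each sampler records $X_m(\tau_k)$. If the record differs from its target, it becomes an *objector* with probability $\theta_k$.
   - The next $n$ slots are *control slots*, in which the pending rule is suspended. In the $m$-th of them, sampler $m$ transmits if it is an objector and the earlier control slots of this poll were silent. We call this transmission a *veto*.
   - If there is no veto, all samplers replace their targets by their records at the end of the last control slot.

   PEA needs public feedback.

## III. PERFORMANCE METRIC AND ANALYSIS

The *rate* of a nonnegative sequence $V(t)$ is $\limsup_{T\to\infty}T^{-1}\sum_{t=1}^T\mathbb E[V(t)]$. Following [1], the time-averaged reconstruction error $P_E$ is the rate of $\mathbb 1\{\hat X(t)\ne X(t)\}$. The sampling cost $C$ is the rate of $\sum_m\alpha_m(t)$.

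Let $d$ denote Hamming distance. A process $Y$, defined jointly with $X$ and not necessarily causal, is an *$(E,W,\eta)$-reference* if the rates of
$$\mathbb 1\{Y(t)\ne X(t)\},\qquad d(Y(t),X(t)),\qquad d(Y(t),Y(t-1))$$
are at most $E$, $W$ and $p\eta$, respectively. Each transmission is delivered with probability at most $p$. Hence the reconstruction of any centralized policy with $P_E\le E$ and $C\le\eta$ is an $(E,nE,\eta)$-reference.

For $q\in(0,1)$, let $\kappa=\kappa(q)=(1-q)^{-(n-1)}$. Under the pending rule, a transmission is delivered with probability between $p/\kappa$ and $p$. On an interference-free channel we may take $\kappa=1$ and allow $q=1$. In the following lemmas, we assume that an $(E,W,\eta)$-reference exists.

**Lemma 1.** *The EA policy with $q_m=q$ for all $m$ satisfies*
$$C\le\kappa(\eta+2qW),\qquad P_E\le E+\kappa\Big(\frac{\eta}{q}+W\Big).$$

*Proof:* See Appendix A.

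**Lemma 2.** *The FEA policy satisfies*
$$C\le\kappa\Big(\eta+\frac{2W}{pL}\Big),\qquad P_E\le 2E+\frac{p(L-1)\eta}{2}+\frac Cq .$$

*Proof:* See Appendix B.

**Lemma 3.** *The PEA policy satisfies*
$$C\le\kappa\Big(1+\frac2a\Big)\Big(\eta+\frac{2aE}{pH}\Big),\qquad P_E\le(a+3)E+\Big(2+\frac1a\Big)pH\eta+\frac{(n+1)C}{q}.$$

*Proof:* See Appendix C.

The quantity $W$, which may be as large as $nE$, enters both bounds for EA. Filtering removes it from the error bound, and polling removes it from both.

## IV. PROBLEM FORMULATION

For a class $\mathcal P$ of policies, let
$$P^{\mathcal P}(\eta)=\inf\{P_E:\ \text{the policy is in }\mathcal P\text{ and }C\le\eta\}.$$
We write $P^*$, $P^{\rm priv}$, $P^{\rm pub}$ and $P^{\rm EA}$ for the centralized, private-feedback, public-feedback and EA classes.

Fix $n\ge2$, the channel and $\beta>1$. The *loss* $\Gamma_{\mathcal P}$ is the infimum of all $\gamma\ge0$ for which there is a constant $K\ge0$ such that
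$$P^{\mathcal P}(\beta\eta)\le\gamma P^*(\eta)+K\eta\quad\text{for every source and every }\eta>0.\tag{1}$$
The term $K\eta$ allows a bounded number of slots per transmission to be lost to channel access. The loss therefore measures the cost of choosing the wrong updates to send.

### A. The Error-Aware Policy

**Theorem 1.** *On every channel,*
$$\Gamma_{\rm EA}=1+n\,\frac{\beta+1}{\beta-1}.$$
*The value is the same if (1) is restricted to jointly Markov sources with four symbols per feature.*

*Proof:* See Appendices D and E.

### B. Private Feedback

**Theorem 2.** *On an interference-free channel,*
$$\frac{n}{\beta-1}+\frac12\ \le\ \Gamma_{\rm priv}\ \le\ \frac{n}{\beta-1}+2 .$$
*On every channel, the upper bound holds and is achieved by FEA, and*
$$\Gamma_{\rm priv}\ge\frac{pn}{2(\beta-1)}+\frac12 .$$
*If (1) is restricted to jointly Markov sources, both lower bounds hold with $n-1$ in place of $n$.*

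*Proof:* See Appendices D and E.

**Remark 1.** Extra budget is much more useful to FEA than to EA. With $\beta=1+\sqrt n$, FEA loses at most $2+\sqrt n$, whereas EA loses more than $n+1$ for every $\beta$. Both $P^{\rm EA}$ and $P^{\rm priv}$ are nonincreasing in the budget. Letting $\beta\downarrow1$ therefore shows that neither class has a finite loss at equal budgets, even for two samplers.

### C. Public Feedback and Independent Processes

**Theorem 3.** *Let $s=\sqrt\beta-1$. For every $n$ and every channel, PEA achieves*
$$\Gamma_{\rm pub}\le3+\frac4s+\frac8{s^2}.$$

*Proof:* See Appendix D.

**Theorem 4.** *Let $\Gamma^{\rm ind}_{\rm EA}$ be the loss of EA when (1) is restricted to sources whose processes $X_1,\dots,X_n$ are mutually independent. For every $n$ and every channel,*
$$\Gamma^{\rm ind}_{\rm EA}\le\frac{32}{(1-\beta^{-1/2})^3}.$$

*Proof:* See Appendix F.

**Remark 2.** The upper bounds use no property of the centralized scheduler other than being a reference. They remain valid against a scheduler that knows the entire future of the source.

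## V. NUMERICAL RESULTS

The table evaluates the theorems for an interference-free channel. The last two columns also use $\Gamma_{\rm pub}\le\Gamma_{\rm priv}$ and $\Gamma^{\rm ind}_{\rm EA}\le\Gamma_{\rm EA}$.

| $n$ | $\beta$ | $\Gamma_{\rm EA}$ | $\Gamma_{\rm priv}$ | $\Gamma_{\rm pub}$ | $\Gamma_{\rm EA}^{\rm ind}$ |
|---|---|---|---|---|---|
| 2 | 2 | 7 | $[2.5,\,4]$ | $\le4$ | $\le7$ |
| 30 | 4 | 51 | $[10.5,\,12]$ | $\le12$ | $\le51$ |
| 600 | 4 | 1001 | $[200.5,\,202]$ | $\le15$ | $\le256$ |
| 600 | 9 | 751 | $[75.5,\,77]$ | $\le7$ | $\le108$ |

Filtering already improves the worst case for two samplers. For large $n$, it divides the loss by about $\beta+1$, and the remaining growth in $n$ is unavoidable with private feedback. The extremal sources have rare errors and a budget that is small compared with the error. These worst-case values do not conflict with the comparison of four policies on one source in [1].

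## VI. CONCLUSION

Under a joint error criterion, correlation can make separate samplers perform much worse than a central scheduler. We found the exact worst-case factor for the error-aware policy, and showed that a local filter is optimal to within $3/2$ among private-feedback policies on interference-free channels. One overheard feedback bit removes the dependence of the factor on $n$. The leading constant for private feedback under interference, the best constants in Theorems 3 and 4, and links with unequal single-user success probabilities remain open.

## APPENDIX

In Appendices A–C, the policy runs with randomness and a channel that are independent of $(X,Y)$, and we condition on $(X,Y)$ throughout. Bounded initial and final terms do not affect rates.

### A. Proof of Lemma 1

Let $\Phi(t)=d(\hat X(t),Y(t))$, and let $A(t)$ be the number of indices $m$ with $\hat X_m(t-1)\ne X_m(t)=Y_m(t)$.

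Replacing $Y(t-1)$ by $Y(t)$ raises $\Phi$ by at most $d(Y(t),Y(t-1))$. Each sampler counted by $A(t)$ then has a delivery with probability at least $pq/\kappa$, which lowers $\Phi$ by one. Any other delivery comes from a sampler with $X_m(t)\ne Y_m(t)$. It has probability at most $pq$ and raises $\Phi$ by at most one. Thus
$$\mathbb E[\Phi(t)-\Phi(t-1)]\le\mathbb E\Big[d(Y(t),Y(t-1))-\frac{pq}{\kappa}A(t)+pq\,d(Y(t),X(t))\Big].$$
Since $0\le\Phi\le n$, summing over $t$ shows that the rate of $A$ is at most $\kappa(\eta/q+W)$.

At most $A(t)+d(Y(t),X(t))$ samplers are pending in slot $t$. Hence $C\le\kappa\eta+(\kappa+1)qW\le\kappa(\eta+2qW)$. An error in slot $t$ requires $Y(t)\ne X(t)$ or $A(t)\ge1$, which gives the bound on $P_E$. ∎

### B. Proof of Lemma 2

Let $c_m(t)$ be the number of cells of sampler $m$ that differ from $Y_m(t)$ after the overwrite in slot $t$. The cell contents do not depend on $U_m$, so $G_m(t)\ne Y_m(t)$ with probability $c_m(t)/L$.

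*Sampling cost.* A change of $Y_m$ raises $c_m$ by at most $L$. An overwrite lowers $c_m$ by one if $X_m(t)=Y_m(t)$, and otherwise raises it by at most one. The total rate of overwrites is therefore at most $Lp\eta+2W$. Each overwrite changes the target with probability $1/L$, so target changes have rate at most $p\eta+2W/L$.

Between two deliveries of sampler $m$, its target must change. Each transmission is delivered with probability at least $p/\kappa$. This gives the bound on $C$.

*Reconstruction error.* We charge the errors of all the filters to one common queue. Let $Q(0)=0$ and
$$Q(t)=\begin{cases}Q(t-1)+1,&Y(t)\ne X(t),\\ (Q(t-1)-1)^+,&Y(t)=X(t).\end{cases}$$
Call slot $t$ *calm* if $Y(t)=X(t)$ and $Q(t-1)=0$. In every other slot the queue increases or decreases. It cannot decrease more often than it increases, so slots that are not calm have rate at most $2E$.

Let $t_m$ be the last slot up to $t$ in which $Y_m$ changed, with $t_m=1$ if there is none. Define
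$$r_m(t)=\big(L-\#\{\text{calm slots in }[t_m,t]\}\big)^+ .$$
We claim that
$$c_m(t)\le Q(t)+r_m(t).\tag{2}$$
Put $r^-=L$ if $t_m=t$, and $r^-=r_m(t-1)$ otherwise. By induction, at most $Q(t-1)+r^-$ cells differ from $Y_m(t)$ before the overwrite. There are three cases.

- If $Y(t)\ne X(t)$, this number grows by at most one, $Q$ grows by one, and $r_m(t)=r^-$.
- If $Y(t)=X(t)$ and $Q(t-1)>0$, this number falls by one unless it is zero, $Q$ falls by one, and $r_m(t)=r^-$.
- If the slot is calm, then $c_m(t)\le(r^--1)^+=r_m(t)$.

This proves (2).

In a calm slot, $Q(t)=0$ and $X(t)=Y(t)$, so $G(t)\ne X(t)$ with probability at most $\sum_m r_m(t)/L$. Between two changes of $Y_m$, the sum of $r_m(t)/L$ over calm slots is at most $\sum_{j=1}^L(L-j)/L=(L-1)/2$. Hence the slots with $G(t)\ne X(t)$ have rate at most $2E+p\eta(L-1)/2$.

If $G(t)=X(t)$ and no sampler is pending, there is no error. Slots with a pending sampler have rate at most $C/q$, which completes the proof. ∎

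### C. Proof of Lemma 3

Let $G^k$ be the target vector after poll $k$, and let $d_k=d(G^{k-1},X(\tau_k))$. Given the past, poll $k$ has no veto with probability
$$\mathbb E\big[(1-\theta_k)^{d_k}\big]=\frac{a}{a+d_k}.$$
The expected number of targets that change is therefore $g_k=ad_k/(a+d_k)\le a$. The probability of a veto is $g_k/a$, and a poll has at most one veto.

Call poll $k$ *correct* if $Y(\tau_k)=X(\tau_k)$. The offset $\tau_0$ is uniform and independent of $(X,Y)$, so incorrect polls have rate at most $E/H$ per slot.

Consider the potential $d(G^k,Y(\tau_k))$. Between polls, it grows by at most the number of coordinate changes of $Y$. In expectation, a correct poll lowers it by $g_k$, and an incorrect poll raises it by at most $a$. Consequently,
$$\text{the rate of }g_k\,\mathbb 1\{\text{poll }k\text{ is correct}\}\text{ is at most }p\eta+aE/H.\tag{3}$$
Adding the incorrect polls, target changes have rate at most $V=p\eta+2aE/H$, and vetoes have rate at most $V/a$.

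*Sampling cost.* Between two deliveries of sampler $m$ under the pending rule, either its target changes or it sends a veto. Hence
$$C\le\frac{\kappa}{p}\Big(V+\frac Va\Big)+\frac Va\le\frac{\kappa V}{p}\Big(1+\frac2a\Big).$$

*Reconstruction error.* Let block $k$ consist of the $H$ slots ending with the last control slot of poll $k$. It contains $\tau_k$, and the target is $G^{k-1}$ throughout it. Call the block *bad* if $Y$ is not constant on it, or poll $k$ is incorrect, or $d_k\ge1$.

If $d_k\ge1$, then $g_k\ge a/(a+1)$. By (3), the slots in bad blocks have rate at most
$$Hp\eta+E+\Big(1+\frac1a\Big)(Hp\eta+aE)=(a+2)E+\Big(2+\frac1a\Big)pH\eta .$$

In any other block, $G=Y$ throughout and there is no veto. Suppose that such a block has an error in a slot $t$ with $Y(t)=X(t)$. Then $\hat X_m(t)\ne G_m$ for some $m$. If $t$ is not a control slot, sampler $m$ is pending in slot $t$. If $t$ is a control slot, then $\hat X(t)=\hat X(\tau_k)$, so sampler $m$ was pending in slot $\tau_k$. These errors have rate at most $(n+1)C/q$. The slots with $Y(t)\ne X(t)$ add at most $E$. ∎

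### D. Proof of the Upper Bounds in Theorems 1–3

Fix $b\in(1,\beta)$, and choose $q_0\in(0,1)$ with $\kappa(q_0)b\le\beta$. Each choice below gives $C\le\kappa(q_0)b\eta\le\beta\eta$.

*EA.* Take $q=\min\{q_0,(b-1)\eta/(2W)\}$, with $q=q_0$ if $W=0$. Lemma 1 gives
$$P_E\le E+\kappa(q_0)\frac{b+1}{b-1}W+\frac{\kappa(q_0)}{q_0}\eta .$$
As $b\uparrow\beta$, we have $\kappa(q_0)\to1$. Thus, for each $\varepsilon>0$, there is a constant $K=K(n,\beta,\varepsilon)$ such that every $(E,W,\eta)$-reference yields
$$P^{\rm EA}(\beta\eta)\le E+\Big(\frac{\beta+1}{\beta-1}+\varepsilon\Big)W+K\eta.\tag{4}$$

*FEA.* Take $q=q_0$ and $L=\max\{1,\lceil2W/(p(b-1)\eta)\rceil\}$. Lemma 2 gives
$$P_E\le2E+\frac{W}{b-1}+\frac{\beta\eta}{q_0}.$$

*PEA.* Put $\sigma=\sqrt b-1$. Take $q=q_0$, $a=2/\sigma$ and $H=\max\{n+1,\lceil2aE/(p\sigma\eta)\rceil\}$. Then $pH\eta\le2aE/\sigma+(n+1)\eta$, and Lemma 3 gives
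$$P_E\le\Big(3+\frac4\sigma+\frac8{\sigma^2}\Big)E+(n+1)\Big(2+\frac\sigma2+\frac{\beta}{q_0}\Big)\eta .$$

For every $E>P^*(\eta)$, an $(E,nE,\eta)$-reference exists. The coefficients of $\eta$ above depend neither on $E$ nor on the source. Letting $E\downarrow P^*(\eta)$ proves (1) with the displayed factors. Letting $\varepsilon\downarrow0$ and $b\uparrow\beta$ gives the three upper bounds. ∎

### E. Proof of the Lower Bounds in Theorems 1 and 2

*1) The source.* Fix an integer $L\ge1$ and $x>0$, and let $\nu>0$ be small. The state is $(B,R)\in\{0,1\}^n\times\{0,\dots,L\}$. If $R\ge1$, then $R$ decreases by one and $B$ is unchanged. If $R=0$, one of the following happens in the next slot.

- For each $m$, with probability $x\nu$, the bit $B_m$ flips. We call this a *drift* of $m$.
- With probability $\nu$, the counter $R$ jumps to a value $D$ that is uniform on $\{1,\dots,L\}$. We call this a *glitch* of duration $D$.
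- Otherwise, the state is unchanged.

The chain is irreducible, and $\mathbb P[R\ge1]\le\nu(L+1)/2$. We use two choices of features:
$$\text{(i) }L=1,\ X_m=(B_m,R);\qquad\text{(ii) }X_m=B_m\oplus\mathbb 1\{R\ge1\}.$$

A centralized scheduler can tell whether $R=0$. In case (ii), it can do so from the first drift onward, because a drift flips one feature while the start or end of a glitch flips all $n\ge2$. Let it stay idle during glitches, and otherwise activate one mismatched sampler whenever there is one.

Apart from at most $n$ initial deliveries, this scheduler makes at most one delivery per drift. Its cost is therefore at most $\eta:=nx\nu/p$. Outside glitches, it errs only in slots in which it transmits. Hence $P^*(\eta)\le\nu(L+1)/2+\eta$.

Suppose that (1) holds with constants $\gamma$ and $K$, and put $K'=\gamma+K+1$. For every small $\nu$, the class then contains a policy with
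$$C\le\beta\eta,\qquad P_E\le\gamma\nu\frac{L+1}{2}+K'\eta=O(\nu).\tag{5}$$
The constants in $O(\cdot)$ depend on neither $\nu$ nor the policy. Fix a horizon $T\ge\nu^{-2}$ over which the average cost and error exceed $C$ and $P_E$ by at most $\nu^2$. In the rest of this appendix, rates are averages over this horizon. Boundary effects are $O(\nu^2)$.

Each drift or glitch starts a *cycle*, which ends just before the next one starts. Call slot $t$ *clean* if $R(t-1)=0$ and $\hat X(t-1)=X(t-1)$. By (5), clean slots have rate $1-O(\nu)$. Given the past and $R(t-1)=0$, a new cycle starts with probability $(nx+1)\nu$. Hence cycles that end in error have rate $O(\nu^2)$.

*2) The EA policy.* Use the features (i), which are jointly Markov with four symbols each. Pass to a sequence $\nu\to0$ along which the sampling probabilities converge to $(q_1,\dots,q_n)$, and put $\Lambda=\sum_mq_m$.

We count errors and transmissions in the first $J$ slots of cycles that start in a clean slot. A cycle lasts at least $J$ slots with probability $1-O(\nu)$, and the expected counts over $J$ slots are continuous in the sampling probabilities. We may therefore let $\nu\to0$ and then $J\to\infty$, and evaluate each type of cycle in isolation.

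After a drift of $m$, only sampler $m$ is pending. This causes $1/(pq_m)-1$ error slots and $1/p$ transmissions on average. In particular, (5) forces $q_m>0$.

A glitch slot has $\Lambda$ transmissions on average. The budget in (5) thus gives $\Lambda\le(\beta-1)nx/p$, which is less than one for small $x$. With probability at least $1-\Lambda$, nobody transmits and the glitch slot is in error.

With probability at least $pq_m(1-\Lambda)$, only sampler $m$ transmits in the glitch slot and its packet is delivered. When the glitch ends, receiver $m$ alone is wrong. This causes a further $1/(pq_m)-1$ error slots and $1/p$ transmissions on average.

Adding these contributions, dividing by $\nu$ and using (5), we obtain
$$\frac{nx}{p}+\Lambda(2-\Lambda)\le\frac{\beta nx}{p},$$
$$\gamma+\frac{K'nx}{p}\ge x\sum_m\Big(\frac1{pq_m}-1\Big)+(1-\Lambda)(n+1-\Lambda).$$
Since $\sum_m1/q_m\ge n^2/\Lambda$, the first inequality gives
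$$x\sum_m\frac1{pq_m}\ge\frac{n(2-\Lambda)}{\beta-1}.$$
Now let $x\to0$, so that $\Lambda\to0$. The second inequality yields
$$\gamma\ge\frac{2n}{\beta-1}+n+1=1+n\,\frac{\beta+1}{\beta-1}.$$

*3) Private feedback.* Use the features (ii). On an interference-free channel, say that a sampler *acts* when it has a delivery, and put $w=2/p$. On a general channel, say that it acts when it transmits, and put $w=1$. In the first case, we realize the channel by independent success indicators, one for each link and slot.

For a clean slot $t$, consider the continuation in which $X_m$ flips at $t$ and then stays constant. Let $S_{m,t}\in\{0,\dots,L\}$ be the number of slots that pass before sampler $m$ acts, truncated at $L$.

This variable is determined by the history before $t$, the random seeds of the policy and, in the interference-free case, the indicators of link $m$. Indeed, on a general channel the sampler receives no feedback until it acts. Thus $S_{m,t}$ is independent of the source transitions from slot $t$ onward.

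During a glitch of duration $D$ that starts at $t$, sampler $m$ makes the same observations as in this continuation until it acts. It therefore acts during the glitch exactly when $S_{m,t}<D$. Given $S_{m,t}$, this has probability $1-S_{m,t}/L$. Define
$$u=\frac1{nT}\sum_{m=1}^n\sum_{t=1}^T\mathbb E\Big[\mathbb 1\{t\text{ is clean}\}\,\frac{S_{m,t}}L\Big].$$

We first bound the cost. A drift cycle that starts in a clean slot and ends without error contains a delivery. Each transmission is delivered with probability at most $p$, so the transmissions in drift cycles have rate at least $\eta-O(\nu^2)$.

In glitches that start in a clean slot, the number of samplers that act has rate $n\nu(1-u)-O(\nu^2)$. On a general channel, each of them makes a transmission. On an interference-free channel, each of them delivers the flipped value, and needs a second delivery if the cycle is to end without error. In both cases, the transmissions in glitch cycles have rate at least $wn\nu(1-u)-O(\nu^2)$.

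The budget in (5) now gives
$$1-u\le\frac{(\beta-1)x}{pw}+O(\nu).$$
Choosing $x=pw/(2(\beta-1))$, we obtain $u\ge\frac12-O(\nu)$.

We next bound the error. After a drift of $m$ in a clean slot $t$, receiver $m$ is wrong for at least $S_{m,t}$ slots, unless a new cycle starts within $L$ slots. The latter has probability $O(\nu)$.

In a glitch that starts in a clean slot $t$, receiver $m$ is wrong for at least $\min\{S_{m,t},D\}\ge S_{m,t}D/L$ slots. This holds for every $m$, so it also holds for the average over $m$. Cycles are disjoint, and therefore
$$P_E\ge\nu u\Big(nxL+\frac{L+1}2\Big)-O(\nu^2).$$

Combine this with (5) and divide by $\nu(L+1)/2$. Letting $\nu\to0$ and then $L\to\infty$ gives
$$\gamma\ge nx+\frac12=\frac{pwn}{2(\beta-1)}+\frac12 .$$
The two values of $w$ give the two lower bounds.

Finally, take $n-1$ features of type (ii) and let the $n$-th feature be $R$. The features then determine $(B,R)$, so the source is jointly Markov. The centralized scheduler observes $R$ and sets the last receiver to $0$ once. The argument above applies unchanged to the first $n-1$ samplers, which proves the last claim of Theorem 2. ∎

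### F. Proof of Theorem 4

Let $\delta=(1-\beta^{-1/2})/2$, so that the claimed bound is $4/\delta^3$. Fix $E>P^*(\eta)$. If $E>\delta/2$, the EA policy with all $q_m=0$ has zero cost and error at most $1\le4E/\delta^3$. Assume therefore that $E\le\delta/2$.

Let $Y$ be the reconstruction of a centralized policy with $P_E\le E$ and $C\le\eta$. Shift $(X,Y)$ in time by an amount that is uniform on $\{1,\dots,J\}$, and take a subsequential weak limit as $J\to\infty$. Such a limit exists because the alphabets are finite. By stationarity, $X$ keeps its law. The limiting pair satisfies, for every $t$,
$$\mathbb P[Y(t)\ne X(t)]\le E,\qquad\mathbb E\big[d(Y(t),Y(t-1))\big]\le p\eta .$$

We construct a new reference $Y'$ whose errors are rare even when summed over the coordinates. Below, conditioning on $X_m$ means conditioning on its whole trajectory. Call $t$ *decisive* for $m$ if some symbol $y$ satisfies
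$$\mathbb P[Y_m(t)=y\mid X_m]\ge1-\delta .$$
This symbol is unique because $\delta<1/2$. Let $Y'_m(t)$ be the symbol of the latest decisive slot up to $t$, and a fixed symbol before the first such slot.

If consecutive decisive slots $t<t'$ have different symbols, then
$$\mathbb P[Y_m(t)\ne Y_m(t')\mid X_m]\ge1-2\delta=\beta^{-1/2}.$$
The intervals $(t,t']$ are disjoint. Hence the coordinate changes of $Y'$ have rate at most $p\sqrt\beta\,\eta$.

Now fix $t$. Let $I=\mathbb 1\{Y(t)\ne X(t)\}$ and $h_m=\mathbb E[I\mid X_m]$. If $Y'_m(t)\ne X_m(t)$, then $\mathbb P[Y_m(t)=X_m(t)\mid X_m]<1-\delta$, and so $h_m>\delta$.

By independence, the variables $h_m-\mathbb E[I]$ are the projections of $I-\mathbb E[I]$ onto mutually orthogonal subspaces. Bessel's inequality gives
$$\sum_m\operatorname{Var}(h_m)\le\operatorname{Var}(I)\le E .$$
Since $\mathbb E[h_m]\le\delta/2$, Chebyshev's inequality yields
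$$\mathbb E\big[d(Y'(t),X(t))\big]\le\sum_m\mathbb P[h_m>\delta]\le\frac{4E}{\delta^2}=:W' .$$

Thus $Y'$ is a $(W',W',\sqrt\beta\,\eta)$-reference. Apply (4) with $\sqrt\beta$ in place of $\beta$ and $\sqrt\beta\,\eta$ in place of $\eta$. Since $1+(\sqrt\beta+1)/(\sqrt\beta-1)=1/\delta$, we obtain
$$P^{\rm EA}(\beta\eta)\le\Big(\frac1\delta+\varepsilon\Big)\frac{4E}{\delta^2}+K\sqrt\beta\,\eta .$$
Letting $E\downarrow P^*(\eta)$ and then $\varepsilon\downarrow0$ proves the theorem. ∎
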